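# Serving All Test Label Distributions at Once: Near-Optimal Complexity of Smooth Convex Federated Learning with a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware federated learning (FL) trains a model for one test label distribution that is known in advance. We determine the cost of dropping this knowledge: a single run must produce an $\epsilon$-optimal model for every test label distribution. We consider $N$ clients, a fixed number $K$ of classes, and convex $L$-smooth class losses with initial gradients of norm at most $LR$. Models and queries lie in a ball of radius $R$ of arbitrary dimension. With $H=LR^2/\epsilon$, we prove that the minimax number of client queries is, up to logarithmic factors,

$$H\sqrt{\min\{N,H^2\}}\quad(K=2),\qquad\qquad H^{K/2}\sqrt{\min\{N,H\}}\quad(K\ge3).$$

The lower bounds hold for every adaptive, randomized client selection rule. Thus, when $N\ge H^2$, all targets together cost essentially as much as one target exactly when $K\le3$. For $K\ge4$ and $N\ge H^2$, we also determine, up to logarithmic factors, the trade-off between training before and after the target is revealed.

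## 1 Introduction

A federated model is often deployed where class frequencies differ from those of the training clients. If the test label distribution is known, training can be steered toward it by reweighting local losses (Hsu et al., 2020) or by selecting clients (Jeong and Lee, 2024). The FedMLS paper (Anonymous, 2026), which is our starting point, combines the two mechanisms and analyzes them for one known, fixed target.

Its motivating applications suggest a larger problem. A federation of clinics serves many sites, each with its own disease prevalence, and some prevalences become known only after training. An estimate may be a poor substitute: in the FedMLS experiments under severe shift, perturbing the target lowers accuracy from about 36% to about 29%. We therefore ask how much advance knowledge of the target is worth. Equivalently, how much does it cost to train for all targets at once?

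The standard approach covers the possible targets with a grid and solves one problem per grid point. The required number of grid points is well understood. To our knowledge, the required number of gradient evaluations was not known, even for two classes and smooth convex losses. The difficulty is that nearby targets can have distant optimal models.

We answer the question for smooth convex losses and a fixed number of classes, measuring error by excess test loss. The key fact is that, after a change of parameter, the *client gradients at the optimal model* are Lipschitz in mean square, even when the optimal model is not. Our algorithm, FedAtlas, uses this fact to share variance reduction across targets.

| Population | One known target | Grid, one solve per point | All targets, $K=2$ | All targets, $K\ge3$ |
|---|---|---|---|---|
| $N\le H$ | $\sqrt{NH}$ | $H^{K/2}\sqrt N$ | $H\sqrt N$ | $H^{K/2}\sqrt N$ |
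| $H\le N\le H^2$ | $N$ | $NH^{(K-1)/2}$ | $H\sqrt N$ | $H^{(K+1)/2}$ |
| $N\ge H^2$ | $H^2$ | $H^{(K+3)/2}$ | $H^2$ | $H^{(K+1)/2}$ |

*Table 1: Client queries under Assumptions 1 and 2, omitting logarithms and constants that depend on $K$. The last two columns are the matching upper and lower bounds proved here.*

Our contributions, all for fixed $K$ and under Assumptions 1 and 2, are as follows.

1. **The FedAtlas algorithm.** One run builds a library of models. For any target, a linear program merges them into an $\epsilon$-optimal model without contacting a client. The saving over the grid reaches a factor $\sqrt H$ for two classes and $H$ for more classes, up to logarithms.
2. **Matching lower bounds.** For every population size, no algorithm improves on our bounds by more than logarithmic factors, however it selects clients or reweights their losses.
3. **The value of knowing the target.** For $K\ge4$ and $N\ge H^2$, reducing the work after the target is revealed by a factor $r\le H$ requires about $r^{(K-3)/2}$ single-target runs of preparation, and that amount suffices.

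## 2 Related Work

Two lines of work are relevant: (i) test label shift in FL and (ii) the computation of solution paths.

FedIR (Hsu et al., 2020), On-Demand FL (Jeong and Lee, 2024), and FedMLS (Anonymous, 2026) train for a specified target. The FedMLS analysis allows non-convex losses and bounds the gradient norm up to a non-vanishing term. We assume convexity and obtain vanishing excess loss for all targets simultaneously. Agnostic FL (Mohri et al., 2019) trains one model for the worst mixture, and test-time personalization (Bao et al., 2023) adjusts a trained model. Neither guarantees the best model for each target.

For a one-parameter family whose value is concave in the parameter, $O(\epsilon^{-1/2})$ solutions approximate the whole path (Giesen et al., 2012; see also Ndiaye et al., 2019). The corresponding count in $d$ parameters, $O(\epsilon^{-d/2})$, comes from approximation of convex bodies (Dudley, 1974). The closest work is that of Dong et al. (2025), who also aim to share gradients between parameter values. They improve on discretization for strongly convex problems with sufficiently differentiable solution paths. We assume neither property. Pan et al. (2026) relate the number of stored solutions to the work done online, whereas we count the queries needed to build the library. In multi-objective optimization, Sampaio (2025) studies the complexity of finding one Pareto-stationary point, and Cristofari et al. (2025) give upper bounds for finding sets of such points.

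Our proofs borrow several ideas. The change of parameter is that of Minty (1962), and is closely related to Dudley's construction. The hierarchy of estimates follows multilevel parametric integration (Heinrich and Sindambiwe, 1999). The control variates are those of SVRG (Johnson and Zhang, 2013; Frostig et al., 2015). The saddle-point analysis uses the auxiliary sequence of Nemirovski et al. (2009). Our lower bound for small populations builds on smoothed maxima (Guzmán and Nemirovski, 2015) and randomly hidden directions (Woodworth and Srebro, 2016).

## 3 Federated Learning System

There are $N$ clients and $K\ge2$ classes. Models lie in $W=\{w\in\mathbb R^D:\|w\|\le R\}$, where $D$ is arbitrary. Client $n$ has a loss $f_{n,k}$ for each class $k$. For a distribution $p$ in the probability simplex $\Delta\subset\mathbb R^K$, define

$$f_{n,p}=\sum_{k=1}^Kp_kf_{n,k},\qquad f_p=\frac1N\sum_{n=1}^Nf_{n,p},\qquad V(p)=\min_{w\in W}f_p(w).$$

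Thus $f_p$ is the test loss under label distribution $p$, and $f_{n,p}$ is the local loss reweighted toward $p$, as in FedIR. Unequal class shares can be absorbed into $f_{n,k}$ as scale factors, with $f_{n,k}=0$ for a missing class.

A **query** names a client $n$ and a model $w\in W$. It returns the values and gradients of $f_{n,1},\dots,f_{n,K}$ at $w$. A round with $M$ clients and $I$ local evaluations per client makes at most $MI$ queries. An algorithm may choose its queries adaptively and at random.

After training, the algorithm outputs a model $\hat w(q)\in W$ for each $q\in\Delta$. This model may be any function of $q$, the answers, and the random seed. We say that $q$ is **served** if

$$f_q(\hat w(q))-V(q)\le\epsilon .$$

The index $k$ need not be a single label. If the targets are mixtures of $K$ fixed population profiles over any number of labels, each profile can be treated as a class.

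Throughout, $K$ is fixed and $d=K-1$. The constants $c,C>0$ depend only on $K$ and may change between lines. We put $H=LR^2/\epsilon$, where $L$ is the constant in the assumptions of Section 5. The notation $\tilde O$ hides a factor $C(\log H)^C$.

## 4 FedAtlas Training Strategy

Rescale so that $L=R=1$ and $\epsilon=1/H$. For the upper bounds, also subtract $f_{n,k}(0)$ from $f_{n,k}$. This preserves excess losses and at most doubles the number of queries. Write $F_n=(f_{n,1},\dots,f_{n,K})$ and $F=\frac1N\sum_nF_n$.

### 4.1 Reparameterizing the targets

For $y\in\mathbb R^K$, consider the convex-concave function

$$\mathcal L_y(w,p)=f_p(w)+\langle y,p\rangle-\tfrac12\|p\|^2$$

on $W\times\mathcal P$. Here $\mathcal P=\Delta$, except in Appendix D, where $\mathcal P$ is a single target. Its duality gap is

$$\operatorname{Gap}_y(w,p)=\max_{q\in\mathcal P}\mathcal L_y(w,q)-\min_{x\in W}\mathcal L_y(x,p).$$

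A saddle point consists of a target and an optimal model for it. We place the grid on $y$, which automatically puts more targets where the optimal class losses change rapidly. At level $l\ge0$, the grid is

$$Y_l=\{y\in2^{-l}\mathbb Z^K:\ y_K=0,\ \|y\|_\infty\le5\},\qquad |Y_l|\le11^d\,2^{ld}.$$

For $l\ge1$, the parent of $y\in Y_l$ is a nearest point $y'\in Y_{l-1}$. It satisfies $\|y-y'\|^2\le K4^{-l}$. Points on different levels count as different nodes.

### 4.2 Training algorithm

Each node is solved by stochastic descent-ascent with a control variate $a$. This is a random vector sampled together with a uniform client $n$, at the cost of at most one query. Below, $\Pi$ denotes Euclidean projection.

**Algorithm 1** $\operatorname{Solve}(y,\mathcal P,a,B)$

1. Set $w_1=0$ and choose $p_1\in\mathcal P$.
2. For $t=1,\dots,T$:
   - Draw $B$ independent pairs $(n,a)$.
   - Let $g_t$ be the sample mean of $\nabla f_{n,p_t}(w_t)-a$, and let $\hat F_t$ be the sample mean of $F_n(w_t)$.
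   - Set $w_{t+1}=\Pi_W(w_t-\eta g_t)$ and $p_{t+1}=\Pi_{\mathcal P}\big(y+\frac1t\sum_{s\le t}\hat F_s\big)$.
3. Return the average of $(w_t,p_t)$ over $t\le T$.

Set $\alpha=\epsilon/2$, and let $\Lambda$ be the least integer with $K4^{-\Lambda}\le\alpha$. Let $\delta=1/(16\sum_{l\le\Lambda}|Y_l|)$, and take $\eta,T$ from Lemma 3. The batch sizes are

$$B_l=\big\lceil32K(1+K4^{-l}/\alpha)\big\rceil,\qquad B_l'=\big\lceil C_0(\Lambda+1)^2B_lT\big\rceil,$$

where $C_0$ is a sufficiently large constant depending on $K$.

**Algorithm 2** FedAtlas

For $l=0,\dots,\Lambda$ and every $y\in Y_l$:

1. If $l=0$, use $a=0$. Otherwise use $a=\nabla f_{n,p_{y'}}(w_{y'})-v_{y'}$, where $y'$ is the parent of $y$.
2. Compute $(w_y,p_y)=\operatorname{Solve}(y,\Delta,a,B_l)$.
3. Let $v_y$ be the mean of $\nabla f_{n,p_y}(w_y)-a$ over $B_l'$ fresh pairs $(n,a)$.

The vector $v_y$ estimates the population gradient at the node. Each level has about $2^{K-1}$ times as many nodes as the previous one, while each node is about four times cheaper. These effects balance at $K=3$.

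### 4.3 Serving a target

Given a target $q$ and a completed level $l$, put

$$\rho_y=\langle y-q,\,p_y-q\rangle-\tfrac14\|p_y-q\|^2 .$$

The server chooses a probability vector $\lambda$ on $Y_l$ that solves

$$\text{Minimize}\quad\sum_y\lambda_y\rho_y+2\Big\|\sum_y\lambda_yp_y-q\Big\|_1. \tag{1}$$

With $l=\Lambda$, it outputs $\hat w(q)=\sum_y\lambda_yw_y$. Problem (1) is a linear program and uses no estimates of the stored models' losses. Estimating each of those losses directly to accuracy $\epsilon$ would cancel the saving over the grid.

## 5 Analytical Performance

We use two assumptions.

**Assumption 1** (Smooth convex losses)**.** *Every $f_{n,k}:\mathbb R^D\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Bounded initial gradients)**.** *For all $n,k$, we have $\|\nabla f_{n,k}(0)\|\le LR$.*

For a suitable $L$, both hold for softmax regression on bounded features. No similarity between clients is assumed. Define

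$$\mathcal Q=\begin{cases}H\sqrt{\min\{N,H^2\}},&K=2,\\[2pt] H^{K/2}\sqrt{\min\{N,H\}},&K\ge3.\end{cases}$$

The upper bound is proven in Appendix B.

**Theorem 1.** *Fix $K\ge2$. Suppose Assumptions 1 and 2 hold and $H\ge2$.*

*(i) With probability at least $7/8$, Algorithm 2 followed by (1) serves all $q\in\Delta$ simultaneously. It makes at most*
$$C\max\{H^2,H^{(K+1)/2}\}\log^4H$$
*queries, in $O(H\log^2H)$ sequential stages.*

*(ii) For every $N$, the same guarantee is attainable with $\tilde O(\mathcal Q)$ queries.*

Part (i) uses only independent client samples, so it also applies to an infinite population. With $M$ client samples per round, it takes $\tilde O\big(H+\max\{H^2,H^{(K+1)/2}\}/M\big)$ rounds. At the statistical accuracy $\epsilon=LR^2/\sqrt N$, it serves every target on two or three classes with $\tilde O(N)$ queries.

The lower bound, proven in Appendix C, applies even if each target only has to be served with constant probability.

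**Theorem 2.** *For each $K\ge2$ there are $c,H_0>0$ such that the following holds for all $N\ge1$ and $H\ge H_0$. For every randomized algorithm making at most $c\mathcal Q$ queries, there are an instance satisfying Assumptions 1 and 2, in sufficiently high dimension, and a target that is served with probability less than $3/4$.*

In particular, every protocol with $M$ clients and $I$ local evaluations per round needs $\Omega(\mathcal Q/(MI))$ rounds.

Finally, suppose that the server makes $Q_0$ queries, learns the target, and then makes $Q_1$ further queries. The following result is proven in Appendix D.

**Theorem 3.** *Fix $K\ge4$. Let $H\ge H_0(K)$, $N\ge H^2$, and $1\le r\le H$, and consider instances satisfying Assumptions 1 and 2.*

*(i) Each target can be served with probability at least $3/4$ using*
$$Q_0=\tilde O\big(H^2r^{(K-3)/2}\big),\qquad Q_1=\tilde O(H^2/r).$$

*(ii) No algorithm has this guarantee in all dimensions with both $Q_0\le cH^2r^{(K-3)/2}$ and $Q_1\le cH^2/r$.*

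Up to logarithms, the optimal trade-off is $Q_0^2\,Q_1^{K-3}\asymp H^{2K-2}$ for $H\le Q_1\le H^2$. It ends abruptly at $Q_1\asymp H$. Reducing $Q_1$ below $cH$ requires essentially as much preparation as reducing it to zero.

## 6 Conclusion

For smooth convex losses and a fixed number of classes, we have determined, up to logarithms, the query cost of not knowing the test label distribution. In a large federation, advance knowledge saves at most logarithmic factors for two or three classes. For more classes, it saves a factor of about $H^{(K-3)/2}$.

The results do not cover non-convex losses or protect label privacy, and we have not optimized the dependence of the constants on $K$. The lower bounds count local evaluations, so they do not bound communication when local computation is unlimited.

## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

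Anonymous. Minimizing label distribution shift through client selection in federated learning. Under review for ICLR 2027, 2026.

W. Bao, T. Wei, H. Wang, and J. He. Adaptive test-time personalization for federated learning. arXiv:2310.18816, 2023.

A. Cristofari, M. De Santis, S. Lucidi, and G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.

Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: Learning the optimal solution path. *AISTATS*, 2025.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

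S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.

T.-M. H. Hsu, H. Qi, and M. Brown. Federated visual classification with real-world data distribution. *ECCV*, 2020.

I. Jeong and S. Lee. On-demand federated learning for arbitrary target class distributions. *AISTATS*, 2024.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

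S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Preliminary Lemmas

We use the normalization of Section 4. On $W$, we have $\|\nabla f_{n,k}\|\le2$ and $|f_{n,k}|\le2$. As a minimum of linear functions, $V$ is concave, and $|V(p)-V(q)|\le2\|p-q\|_1$. We write $\mathbb E_n$ for the average over clients and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

The first lemma establishes the stability of client gradients.

**Lemma 1.** *(a) If $w^*$ minimizes $f_q$ on $W$, then for all $w\in W$ and $p\in\Delta$,*
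$$\mathbb E_n\|\nabla f_{n,p}(w)-\nabla f_{n,q}(w^*)\|^2\le4\big(f_q(w)-V(q)\big)+8K\|p-q\|^2.$$

*(b) Let $(w^*,p^*)$ be a saddle point of $\mathcal L_y$ on $W\times\mathcal P$, and put $E(w,p)=\mathcal L_y(w,p^*)-\mathcal L_y(w^*,p)$. Then on $W\times\mathcal P$,*
$$\tfrac12\|p-p^*\|^2\le E(w,p),\qquad \mathbb E_n\|\nabla f_{n,p}(w)-\nabla f_{n,p^*}(w^*)\|^2\le16K\,E(w,p).$$

*(c) If $\operatorname{Gap}_{y'}(w,p)\le\alpha$, then $E(w,p)\le2\alpha+2\|y-y'\|^2$.*

*Proof.* Since $f_{n,q}$ is convex and 1-smooth,
$$\|\nabla f_{n,q}(w)-\nabla f_{n,q}(w^*)\|^2\le2\big[f_{n,q}(w)-f_{n,q}(w^*)-\langle\nabla f_{n,q}(w^*),w-w^*\rangle\big].$$
By optimality of $w^*$, the right side has average at most $2(f_q(w)-V(q))$. Also, $\|\nabla f_{n,p}(w)-\nabla f_{n,q}(w)\|^2\le4K\|p-q\|^2$. These two bounds give (a).

The function $\mathcal L_y(w^*,\cdot)$ is 1-strongly concave and is maximized at $p^*$. Hence
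$$E(w,p)\ge f_{p^*}(w)-V(p^*)+\tfrac12\|p-p^*\|^2,$$
and (b) follows from (a). For (c), write $E=E(w,p)$. Then
$$E=\mathcal L_{y'}(w,p^*)-\mathcal L_{y'}(w^*,p)+\langle y-y',p^*-p\rangle\le\alpha+\|y-y'\|\sqrt{2E}\le\alpha+\|y-y'\|^2+E/2.\qquad\square$$

The second lemma justifies the merging rule.

**Lemma 2.** *Let $\mathcal P=\Delta$, and suppose $\operatorname{Gap}_y(w_y,p_y)\le\alpha$ for all $y\in Y_l$. For every $q\in\Delta$, any solution of (1) satisfies*
$$\sum_y\lambda_y\Big[f_q(w_y)-V(q)+\tfrac14\|p_y-q\|^2\Big]\le\alpha+K4^{-l}.$$

*Proof.* Rearranging $\mathcal L_y(w_y,q)\le\alpha+\min_x\mathcal L_y(x,p_y)$ gives
$$f_q(w_y)+\tfrac14\|p_y-q\|^2\le\alpha+V(p_y)+\rho_y.$$
Concavity and Lipschitz continuity of $V$ give
$$\sum_y\lambda_yV(p_y)\le V(q)+2\Big\|\sum_y\lambda_yp_y-q\Big\|_1.$$
It therefore suffices to bound the optimal value of (1) by $K4^{-l}$. By the minimax theorem, this value is
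$$\max_{\|\zeta\|_\infty\le2}\ \min_{y\in Y_l}\Big[\langle y-q+\zeta,p_y-q\rangle-\tfrac14\|p_y-q\|^2\Big].$$
Given $\zeta$, write $q-\zeta=\bar y+t\mathbf 1$ with $\bar y_K=0$. Then $\|\bar y\|_\infty\le5$, so some $y\in Y_l$ has $\|y-\bar y\|^2\le K4^{-l}$. Since $\langle\mathbf1,p_y-q\rangle=0$, the bracket for this $y$ is at most $\|y-\bar y\|^2$. $\square$

The third lemma analyzes Algorithm 1.

**Lemma 3.** *Let $\|y\|_\infty\le5$ and $\alpha,\delta\in(0,1/2]$, and let $(w^*,p^*)$ be a saddle point of $\mathcal L_y$ on $W\times\mathcal P$. Suppose that*
$$\|a\|\le5,\qquad\|\mathbb Ea\|\le\alpha/16,\qquad\operatorname{Var}\big(\nabla f_{n,p^*}(w^*)-a\big)\le B\alpha. \tag{2}$$
*There are constants $\eta>0$ and $C\ge1$, depending only on $K$, such that Algorithm 1 with $T=\lceil C\alpha^{-1}\ln(2/(\alpha\delta))\rceil$ returns a pair of gap at most $\alpha$ with probability at least $1-\delta$.*

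*Proof.* Let $\mathbb E_t$ denote expectation given the history before batch $t$. Define
$$E_t=E(w_t,p_t),\quad g^*=\nabla f_{p^*}(w^*),\quad e_t=g_t-\mathbb E_tg_t,\quad\nu_t=\hat F_t-F(w_t).$$
We have $\|g_t\|\le7$, $\|e_t\|\le14$, and $\|\nu_t\|_\infty\le4$. Lemma 1(b) and (2) imply
$$\mathbb E_t\|e_t\|^2\le32KE_t+2\alpha,\qquad\|\mathbb E_tg_t-g^*\|^2\le32KE_t+\alpha. \tag{3}$$
Let $(\hat x,\hat q)$ attain
$$\Gamma=\max_{x\in W,\ q\in\mathcal P}\sum_{t=1}^T\big[\mathcal L_y(w_t,q)-\mathcal L_y(x,p_t)\big].$$
By Jensen's inequality, the returned pair has gap at most $\Gamma/T$. Strong concavity in $q$ gives
$$\Gamma\ge\sum_tE_t+\frac T2\|\hat q-p^*\|^2. \tag{4}$$

*The model updates.* The projection inequality states that
$$\langle g_t,w_{t+1}-\hat x\rangle\le\frac{\|w_t-\hat x\|^2-\|w_{t+1}-\hat x\|^2-\|w_{t+1}-w_t\|^2}{2\eta}.$$
Add $\langle g_t-g^*,w_t-w_{t+1}\rangle+\langle g^*,w_t-w_{t+1}\rangle$ to both sides. Apply Young's inequality to the first added term, and sum over $t$ so that the second telescopes. We obtain
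$$\sum_t\langle g_t,w_t-\hat x\rangle\le\frac1{2\eta}+2+\frac\eta2\sum_t\|g_t-g^*\|^2.$$
The predictable sequence $\tilde w_1=0$, $\tilde w_{t+1}=\Pi_W(\tilde w_t+\eta e_t)$ similarly satisfies
$$\sum_t\langle e_t,\hat x-\tilde w_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|e_t\|^2.$$
Since $\nabla f_{p_t}(w_t)=g_t-e_t+\mathbb Ea$, convexity gives
$$\mathcal L_y(w_t,p_t)-\mathcal L_y(\hat x,p_t)\le\langle g_t,w_t-\hat x\rangle+\langle e_t,\hat x-w_t\rangle+\alpha/8.$$

*The target updates.* Put $\psi_t(p)=\langle y+\hat F_t,p\rangle-\frac12\|p\|^2$. The point $p_{t+1}$ maximizes $\sum_{s\le t}\psi_s$ on $\mathcal P$, so induction gives $\sum_t\psi_t(\hat q)\le\sum_t\psi_t(p_{t+1})$. Each $\psi_t$ is $C$-Lipschitz on $\mathcal P$, and $\|p_{t+1}-p_t\|\le C/t$. Therefore
$$\sum_t\big[\mathcal L_y(w_t,\hat q)-\mathcal L_y(w_t,p_t)\big]\le C\ln(eT)+\sum_t\langle\nu_t,p_t-\hat q\rangle.$$

*Concentration.* Combining these bounds yields
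$$\Gamma\le\frac1\eta+C\ln(eT)+\frac{\alpha T}8+\sum_tX_t+\Big\langle\sum_t\nu_t,\ p^*-\hat q\Big\rangle, \tag{5}$$
where
$$X_t=\tfrac\eta2\|g_t-g^*\|^2+\tfrac\eta2\|e_t\|^2+\langle e_t,\tilde w_t-w_t\rangle+\langle\nu_t,p_t-p^*\rangle.$$
The last two terms of $X_t$ have conditional mean zero. By (3) and $\|p_t-p^*\|^2\le2E_t$, there is a constant $C_1\ge1$ such that, for all $\eta\le1$,
$$|X_t|\le C_1,\qquad\mathbb E_tX_t\le C_1\eta(E_t+\alpha),\qquad\mathbb E_tX_t^2\le C_1(E_t+\alpha).$$
Choose $\eta=1/(32C_1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_t\exp(\eta X_t)\le\exp\big(2C_1\eta^2(E_t+\alpha)\big).$$
Apply Markov's inequality to the resulting supermartingale and use (4). With probability at least $1-\delta/2$,
$$\sum_tX_t\le\frac{\Gamma+\alpha T}{16}+\frac{\ln(2/\delta)}\eta.$$
Coordinatewise Azuma inequalities give $\|\sum_t\nu_t\|^2\le CT\ln(2/\delta)$ with probability at least $1-\delta/2$. The last term of (5) is then at most
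$$\frac1T\Big\|\sum_t\nu_t\Big\|^2+\frac T4\|\hat q-p^*\|^2\le C\ln(2/\delta)+\frac\Gamma2.$$
On both events, $\frac7{16}\Gamma\le\frac3{16}\alpha T+C\ln(eT/\delta)$. The choice of $T$ gives $\Gamma\le\alpha T$. $\square$

## B Proof of Theorem 1

We use two published results.

**Vector Bernstein inequality** (Pinelis, 1994). Consider $m$ i.i.d. Euclidean vectors of norm at most $b$ and variance at most $\sigma^2$. With probability at least $1-\delta$, their sample mean is within
$$C\Big(\sigma\sqrt{\ln(2/\delta)/m}+b\ln(2/\delta)/m\Big)$$
of its expectation. The constant is independent of the dimension.

**Katyusha** (Allen-Zhu, 2018). Consider an average of $N$ convex 1-smooth functions plus a closed $\alpha$-strongly convex function with a known proximal map. If the initial error is $O(1)$, expected error $\tau\le1/2$ is attainable with $O((N+\sqrt{N/\alpha})\log(1/\tau))$ component gradients. By Markov's inequality, error $\tau$ with probability $1-\delta$ is attainable after replacing $\tau$ by $\tau\delta$ in this bound.

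*Proof of (i).* Call a node $y$ on level $l$ **good** if
$$\operatorname{Gap}_y(w_y,p_y)\le\alpha,\qquad\|v_y-\nabla f_{p_y}(w_y)\|\le\frac{(l+1)\alpha}{16(\Lambda+1)}.$$
Condition on the earlier levels, and suppose that the parent of $y$, if any, is good.

We first check (2). At level zero, $a=0$ and the variance is at most $4\le B_0\alpha$. At other levels, goodness of the parent gives $\|a\|\le5$ and $\|\mathbb Ea\|\le l\alpha/(16(\Lambda+1))$. Parts (b) and (c) of Lemma 1 give
$$\operatorname{Var}\big(\nabla f_{n,p^*}(w^*)-a\big)\le32K(\alpha+K4^{-l})\le B_l\alpha.$$
By Lemma 3, the gap at $y$ is at most $\alpha$ except with probability $\delta$.

On this event, $E(w_y,p_y)\le\alpha$. The vectors averaged to form $v_y$ have norm at most $7$ and mean $\nabla f_{p_y}(w_y)-\mathbb Ea$. By Lemma 1(b), their variance is at most $32K\alpha+2B_l\alpha$. Since $T\ge\alpha^{-1}\ln(2/\delta)$, Bernstein's inequality bounds their sampling error by $\alpha/(16(\Lambda+1))$ for large enough $C_0$, except with probability $\delta$. Hence $y$ is good except with probability $2\delta$.

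All nodes are therefore good with probability at least $7/8$. Lemma 2 and convexity then give, for every $q$,
$$f_q(\hat w(q))-V(q)\le\alpha+K4^{-\Lambda}\le\epsilon.$$

For the cost, note that $2KH\le4^\Lambda<8KH$. Thus $B_l\le C4^{-l}H$ and $T\le CH\log H$. Level $l$ uses at most
$$C\,2^{l(K-3)}H^2\log^3H \tag{6}$$
queries. Summing (6) proves the query bound. Nodes on a common level can be processed in parallel, which gives $(\Lambda+1)(T+1)$ stages. $\square$

For part (ii), we initialize a finer level directly.

**Lemma 4.** *Let $\mathcal P=\Delta$ and $\|y\|_\infty\le5$. For any failure probability polynomially small in $H$, a pair with $\operatorname{Gap}_y\le\alpha$ can be found using $\tilde O(N+\sqrt{NH})$ queries.*

*Proof.* Define
$$\Psi(p)=\min_{w\in W}\big\{\mathcal L_y(w,p)+\tfrac\alpha2\|w\|^2\big\},$$
and let $w(p)$ be the minimizer. The function $\Psi$ is 1-strongly concave and $C$-Lipschitz. Strong convexity shows that $w(\cdot)$ is $(C/\alpha)$-Lipschitz. If $p^\circ$ maximizes $\Psi$, then $(w(p^\circ),p^\circ)$ is the regularized saddle point, so its unregularized gap is at most $\alpha/2$.

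Katyusha followed by one pass over the clients evaluates $\Psi$ to error $\tau$. We maximize $\Psi$ by ternary search, nested over the $d$ coordinates of the simplex. In one dimension, concavity shows that a comparison with evaluation error $\tau$ loses at most $2\tau$ from the maximum over the retained interval. Partial maxima over slices of the simplex remain concave and $C$-Lipschitz. Hence $O(\log^d(1/\tau))$ evaluations find a point $p$ with error $O(\tau\log^d(1/\tau))$.

Take $\tau=c\alpha^5$. Strong concavity gives $\|p-p^\circ\|\le c'\alpha^2$, where $c'\to0$ as $c\to0$. One more call to Katyusha approximates $w(p)$ within $\sqrt{2\tau/\alpha}$. The gap is $C$-Lipschitz in $(w,p)$, so the resulting pair has gap at most $\alpha$ for small enough $c$. A union bound over the calls completes the proof. $\square$

*Proof of (ii).* Lemma 4, followed by $N$ queries to compute $v_y$ exactly, makes a node good except with probability $\delta$. We may therefore initialize any level $l_0$ in this way and continue Algorithm 2 from there. The correctness proof is unchanged.

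- If $N\le H$, take $l_0=\Lambda$. The cost is $\tilde O(H^{d/2}\sqrt{NH})=\tilde O(\mathcal Q)$.
- If $K=2$ and $H<N<H^2$, take the largest $l_0$ with $2^{l_0}\le H/\sqrt N$. By (6), the cost is $\tilde O(2^{l_0}N+2^{-l_0}H^2)=\tilde O(H\sqrt N)$.
- In all remaining cases, part (i) already gives $\tilde O(\mathcal Q)$. $\square$

## C Proof of Theorem 2

We keep $L=R=1$ and $\epsilon=1/H$. Both constructions use models $(u,z)$ with $u\in\mathbb R^d$. The target determines the optimal value of $u$, and a query reveals new information about at most one target. Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis of $\mathbb R^d$, and put $\mathsf e_K=0$.

It suffices to bound the success probability for a random instance and a random target. Averaging then gives a fixed instance and target with the same bound.

### C.1 Large populations

Fix a smooth function $\beta:\mathbb R^d\times\mathbb R\to\mathbb R$, supported in the open unit ball, such that
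$$\|\nabla\beta\|\le\tfrac14,\qquad\|\nabla^2\beta\|\le\tfrac14,\qquad\beta(x,t)=-\gamma t\ \text{ when }\|(x,t)\|\le\tfrac12.$$
Multiplying $-\gamma t$ by a cutoff gives such a function for a small constant $\gamma\in(0,1/8]$. Put $J=\lfloor\gamma^2H/17\rfloor$, and take $H_0$ large enough that $J>192$.

**Lemma 5.** *Let $b$ be an integer with $1\le b\le J$ and $Jb\le N$. Suppose that an algorithm makes $Q_0$ queries before learning the target and $Q_1$ afterward, where*
$$Q_0\le\frac{Jb}{16}(4d)^{-d}\Big(\frac Jb\Big)^{d/2},\qquad Q_1\le\frac{Jb}{16}.$$
*Then, on some instance satisfying Assumptions 1 and 2, some target is served with probability less than $1/2$.*

*Proof.* We construct $Jb$ clients on which the error exceeds $2\epsilon$. To obtain $N$ clients, make $\lfloor N/(Jb)\rfloor$ copies of each and give the remaining clients zero losses. This multiplies excess losses by at least $1/2$.

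*Construction.* Put $h=\sqrt{b/J}\le1$. Let $\bar u_1,\dots,\bar u_A$ be the nonnegative points of $2h\mathbb Z^d$ whose coordinates sum to at most $1/2$. Then $A\ge(4dh)^{-d}$. Let $q^j\in\Delta$ have first $d$ coordinates $2\bar u_j$.

Divide the clients into $J$ groups of size $b$, and draw independent uniform signs $\xi_{n,j}$. For $z\in\mathbb R^J$ and a client $n$ in group $i$, set
$$f_{n,k}(u,z)=\frac{\|u\|^2+z_i^2-\langle\mathsf e_k,u\rangle}4+h^2\sum_{j=1}^A\xi_{n,j}\,\beta\Big(\frac{u-\bar u_j}h,\frac{z_i}h\Big).$$
The bumps have disjoint supports. The Hessian in $(u,z_i)$ therefore has eigenvalues in $[1/4,3/4]$, and the gradient at zero has norm at most $1/2$. Both assumptions hold.

Let $\bar\xi_{i,j}$ be the mean of $\xi_{n,j}$ over group $i$. The gradient of $f_{q^j}$ vanishes at $(\bar u_j,z^*)$, where $z_i^*=2\gamma h\bar\xi_{i,j}$. Indeed, $|z_i^*|\le h/4$, so the relevant bumps are linear near this point. The Hessian bound gives
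$$f_{q^j}(u,z)-f_{q^j}(\bar u_j,z^*)\ge\frac{\|z-z^*\|^2}{8J}. \tag{7}$$
Moreover, $\|\bar u_j\|^2\le1/4$ and $\mathbb E\|z^*\|^2=4\gamma^2\le1/16$. By Markov's inequality, $(\bar u_j,z^*)\in W$ except with probability $1/12$.

*Information.* Each answer depends on at most one sign, whose index is determined by the query. Reveal that sign to the algorithm. Given the transcript, all other signs remain independent and uniform.

Choose the target index $j$ uniformly and independently. The expected number of revealed signs with this index is at most $Q_0/A+Q_1\le Jb/8$. Except with probability $1/4$, at least half of its $Jb$ signs remain unrevealed.

Condition on $j$, the random seed, and such a transcript. Let $\hat z$ be the output's $z$-component. Then
$$Z=\|\hat z-z^*\|^2=\sum_i(x_i+U_i)^2,$$
where the $x_i$ are fixed and the $U_i$ are independent scaled sums of signs. Their variances satisfy $\sigma_i^2\le4\gamma^2/J$ and $\sum_i\sigma_i^2\ge2\gamma^2$. In particular, $\mathbb EZ\ge2\gamma^2$. Symmetry and $\mathbb EU_i^4\le3\sigma_i^4$ give
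$$\operatorname{Var}Z\le\sum_i(4x_i^2\sigma_i^2+2\sigma_i^4)\le\frac{16\gamma^2}J\,\mathbb EZ.$$
Chebyshev's inequality shows that $Z\ge\gamma^2$ except with probability $32/J$.

Outside the three exceptional events, (7) gives excess loss at least $\gamma^2/(8J)>2\epsilon$. The success probability is at most $1/12+1/4+32/J<1/2$. $\square$

### C.2 Small populations

**Lemma 6.** *If $N\le H/256$, then serving each target with probability at least $3/4$ requires at least $cH^{K/2}\sqrt N$ queries.*

*Proof.* Set
$$m=\Big\lfloor\sqrt{H/(256N)}\Big\rfloor,\qquad s=\sqrt{2\epsilon/m},\qquad\theta_t=4s^2(2m-t)\quad(1\le t\le m).$$
Then $\theta_t+s^2\le16\epsilon$. Let $\bar u_1,\dots,\bar u_A$ be the nonnegative points of $24\sqrt\epsilon\,\mathbb Z^d$ whose coordinates sum to at most $1/6$. We have $A\ge cH^{d/2}$. Let $q^j\in\Delta$ have first $d$ coordinates $6\bar u_j$.

*Construction.* The vector $z$ has a separate block of $D_0$ coordinates for each triple $(n,j,t)$. Independently in each block, choose a uniformly random standard basis vector $\omega_{n,j,t}$. Define
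$$\Phi_n(u,z)=\|u\|^2+\max\Big\{0,\ \max_{j,t}\big[s\langle\omega_{n,j,t},z\rangle+\theta_t-\|u-\bar u_j\|^2\big]\Big\}.$$
We call the bracketed expressions *pieces*. The function $\Phi_n$ is the maximum of $\|u\|^2$ and affine functions, so it is convex. For $x=(u,z)$, put
$$f_{n,k}(x)=\min_{x'}\big\{\Phi_n(x')+\tfrac12\|x-x'\|^2\big\}-\tfrac13\langle\mathsf e_k,u\rangle.$$
The first term is the Moreau envelope. It is convex and 1-smooth, with gradient $x-x'$, where the minimizer $x'$ is the proximal point. At $x=0$ we have $\|x'\|^2\le2\Phi_n(0)\le32\epsilon\le1/8$. Both assumptions follow.

*What serving a target requires.* Completing the square gives
$$f_{n,q^j}(u,z)+3\|\bar u_j\|^2=\min_{u',z'}\Big\{\Phi_n(u',z')-\|u'\|^2+\|u'-\bar u_j\|^2+\tfrac12\|u-u'-2\bar u_j\|^2+\tfrac12\|z-z'\|^2\Big\}. \tag{8}$$
This quantity is nonnegative. It vanishes for every client at
$$u=3\bar u_j,\qquad z=-8ms\sum_{n,t}\omega_{n,j,t},$$
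as the choice $(u',z')=(\bar u_j,z)$ shows. This model belongs to $W$, because its squared norm is at most $1/4+128Nm^2\epsilon\le3/4$.

On the other hand, suppose $|\langle\omega_{n,j,m},z\rangle|\le s$. Keeping only the piece $(j,m)$ shows that (8) is at least
$$\theta_m-s^2-s^2/2\ge4\epsilon. \tag{9}$$
If this happens for at least half of the clients, the model does not serve $q^j$.

*A simulated oracle.* For each pair $(n,j)$, reveal the vectors $\omega_{n,j,t}$ in increasing order of $t$, as follows. On a query $(n,x)$, let $x^0=(u^0,z^0)$ be the proximal point computed with all unrevealed pieces deleted. Choose a center $\bar u_j$ nearest to $u^0$, and reveal the next vector of $(n,j)$, if one remains. Then answer using only the revealed pieces.

In this simulation, an unrevealed vector $\omega$ is uniform in its block given the transcript and the random seed. For any $z$ that they determine with $\|z\|\le1$,
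$$\Pr\big(|\langle\omega,z\rangle|>s\big)\le\frac1{s^2D_0}.$$
Suppose the algorithm makes at most $NmA/4$ queries. For large enough $D_0$, a union bound gives the following event probability at least $9/10$: every query, and every output $\hat w(q^j)$, satisfies $|\langle\omega,z\rangle|\le s$ for all vectors unrevealed when it is chosen.

*The simulation is exact on this event.* Fix a query $x=(u,z)$, and let $x'=(u',z')$ be its true proximal point. Let $P$ be the true proximal objective. Let $P_0\le P$ be the objective with the unrevealed pieces deleted, which $x^0$ minimizes.

The vectors $z^0$ and $z$ agree on unrevealed blocks, so $P(x^0)\le P_0(x^0)+16\epsilon$. By strong convexity,
$$\tfrac12\|x'-x^0\|^2\le P_0(x')-P_0(x^0)\le P(x^0)-P_0(x^0)\le16\epsilon.$$
The optimality condition at $x'$ gives $z'=z-s\sum_{j,t}\pi_{j,t}\omega_{n,j,t}$, with $\pi_{j,t}\ge0$ and $\sum\pi_{j,t}\le1$. Thus $s\langle\omega,z'\rangle\in[-2s^2,s^2]$ for every unrevealed vector.

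Suppose that an unrevealed piece $(j,t)$ is active at $x'$. Consecutive offsets differ by $4s^2$, so $t$ is the first unrevealed index of $(n,j)$. An active piece is nonnegative, so $\|u'-\bar u_j\|\le4\sqrt\epsilon$. Consequently,
$$\|u^0-\bar u_j\|\le(4+\sqrt{32})\sqrt\epsilon<12\sqrt\epsilon,$$
and $\bar u_j$ is the unique center nearest to $u^0$. This is exactly the piece that the simulation reveals.

Every piece still deleted is therefore inactive at $x'$. By convexity, deleting these pieces changes neither the proximal point nor the minimum value. By induction over the queries, the simulated and true runs coincide.

*Counting.* Each query reveals at most one vector. Hence at most $NA/4$ pairs $(n,j)$ have all $m$ vectors revealed. For at least half of the indices $j$, the vector $\omega_{n,j,m}$ therefore remains unrevealed for at least half of the clients. By (9), those targets are not served.

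For uniform $j$, the success probability is at most $1/2+1/10<3/4$. Finally, $NmA/4\ge cH^{K/2}\sqrt N$. $\square$

*Proof of Theorem 2.* If $N<J$, then $N\le H/256$, and Lemma 6 applies.

If $N\ge J$, apply Lemma 5 with $Q_1=0$. For $K\ge3$, the choice $b=1$ gives the lower bound $cH^{(K+1)/2}\ge c\mathcal Q$. For $K=2$, the choice $b=\min\{J,\lfloor N/J\rfloor\}$ gives
$$cJ^{3/2}b^{1/2}\ge cH\sqrt{\min\{N,H^2\}}.\qquad\square$$

## D Proof of Theorem 3

*Proof of (i).* Let $l$ be the largest integer with $4^l\le r$. Then $l\le\Lambda$. Run Algorithm 2 through level $l$. By (6), this costs $\tilde O(H^2r^{(K-3)/2})$ queries. All nodes are good with probability at least $7/8$, and we condition on this event.

When $q$ is revealed, solve (1) on $Y_l$. Define a control variate by drawing $y\sim\lambda$ independently of the client $n$ and setting
$$a=\nabla f_{n,p_y}(w_y)-v_y.$$
Goodness gives $\|a\|\le5$ and $\|\mathbb Ea\|\le\alpha/16$.

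Let $w^*$ minimize $f_q$ on $W$, and put $G_{n,y}=\nabla f_{n,q}(w^*)-\nabla f_{n,p_y}(w_y)$. Then
$$\nabla f_{n,q}(w^*)-a-\nabla f_q(w^*)=\big(G_{n,y}-\mathbb E_nG_{n,y}\big)+\big(v_y-\nabla f_{p_y}(w_y)\big).$$
Given $y$, the first term is centered and the second is fixed. Lemma 1(a) and Lemma 2 therefore give
$$\operatorname{Var}\big(\nabla f_{n,q}(w^*)-a\big)\le\sum_y\lambda_y\,\mathbb E_n\|G_{n,y}\|^2+(\alpha/16)^2\le32K(\alpha+K4^{-l})+\alpha\le(B_l+1)\alpha.$$

Run $\operatorname{Solve}(0,\{q\},a,B_l+1)$. When $\mathcal P=\{q\}$, the duality gap equals the excess loss. By Lemma 3, the output serves $q$ except with probability $\delta\le1/16$. This phase uses $O(B_lT)=\tilde O(H^2/r)$ queries, and the overall success probability exceeds $3/4$. $\square$

*Proof of (ii).* Apply Lemma 5 with $b=\lceil J/r\rceil$. We have $1\le b\le J$ and $Jb\le H^2\le N$. Since $r\le H$ and $J\asymp H$, we also have $b\asymp H/r$. The two thresholds in that lemma are therefore at least $cH^2r^{(K-3)/2}$ and $cH^2/r$, respectively. $\square$
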